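# Sharp Tradeoffs Between Probing and Feedback Advantage Under Action-Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the quality of an observation depends on the action, certainty-equivalent (CE) control can stop collecting information, and the controller must pay to probe. We ask how much a given amount of probing can buy. For linear-quadratic control with bilinear observations, we determine, up to constant factors, the largest benefit available to any policy with probing budget $\varepsilon T$ over horizon $T$. The result covers every nondegenerate scalar instance and almost every instance in each dimension. There are five regimes, in which a total budget of one buys a benefit of order at most $1$, or of order $\log^2T$, $T^{1-\kappa/2}$, $T/\log T$ or $T$. The exponent $\kappa$ takes every value in $(0,2)$. A zero budget gives the exact order of the advantage of CE over open-loop control, which settles the range left open by Maynard-Zhang et al. (2026) and reveals a critical case of order $\sqrt T$. Finally, we construct multivariate systems in which CE gains and loses its linear advantage arbitrarily many times as the sensor improves.

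## 1 Introduction

An action in a partially observed system can both steer the state and reveal it (Bar-Shalom and Tse, 1974). A controller that ignores the second role may become trapped: a small estimate produces a small action, which produces too little information to change the estimate. Adaptive control has a similar phenomenon, called turn-off, and the traditional remedy is a perturbation signal (Wieslander and Wittenmark, 1971).

Linear systems with bilinear observations isolate this effect. Sattar et al. (2025) showed that the separation principle fails for them, and Cao et al. (2026) proposed planning in belief space. The closest work to ours is Maynard-Zhang et al. (2026), who compare CE with the best open-loop (OL) policy in the scalar case. In terms of an information strength $q$, they prove that the advantage of CE is $O(1)$ for $q<q_3$ and $\Omega(T)$ for $q>q_4$. They also show that a probing policy has advantage $\Omega(T)$ for $q>q_2$, where $q_2<q_3$. They leave open the range $[q_3,q_4]$ and the multivariate case. Their analysis writes the advantage of a policy as a benefit from information minus a cost of probing. We determine the optimal tradeoff between these two terms.

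Near the uninformative belief, CE behaves like a product of random matrices. The link between Lyapunov exponents and the time spent near a fixed point is classical (Kesten, 1973; Baxendale and Stroock, 1988). Power-law responses to a prescribed weak perturbation are known in on-off intermittency (Nakao, 1998) and for random transfer matrices (Derrida and Hilhorst, 1983; Genovese et al., 2017), where the critical response is an inverse logarithm (Giacomin and Greenblatt, 2022). In our problem the perturbation is chosen by the controller. It may depend on the whole history, and only its expected total energy is constrained. Our contributions are the following.

1. We bound the benefit of every policy in terms of its probing cost and construct policies that match the bound (Theorem 1). This holds in every dimension.
2. We find the exact scalar threshold $q_c\in(q_3,q_4]$ for CE (Theorem 2). The value $q_3$ is sharp for a different question: it is where a bounded amount of probing starts to yield an unbounded advantage.
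3. We show that in higher dimension the performance of CE is not described by any single threshold on the sensor noise (Theorem 3).

| Scalar range | General condition | Largest benefit, budget $\varepsilon T$ | Budget $0$ (CE) | Budget $1$ |
|---|---|---|---|---|
| $q<q_3$ | $\kappa>2$ | $\varepsilon T$ | $O(1)$ | $O(1)$ |
| $q=q_3$ | $\kappa=2$ | $\varepsilon\log^2(1/\varepsilon)\,T$ | $O(1)$ | $\log^2T$ |
| $q_3<q<q_c$ | $0<\kappa<2$ | $\varepsilon^{\kappa/2}T$ | $O(1)$ | $T^{1-\kappa/2}$ |
| $q=q_c$ | $\lambda=0$ | $\sqrt T+T/\log(1/\varepsilon)$ | $\sqrt T$ | $T/\log T$ |
| $q>q_c$ | $\lambda>0$ | $T$ | $T$ | $T$ |

*Table 1: The five regimes. Entries are tight up to multiplicative and additive constants. The exponents $\lambda$ and $\kappa$ are defined in Section 3.2.*

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $a\wedge b$ for the minimum. The variable $Z$ is standard Gaussian, and $\gamma_E$ is Euler's constant. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constant $c$, may depend on the instance and on fixed auxiliary parameters. They never depend on $t$, $T$, $\varepsilon$ or the policy.

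**Problem setting.** We use the model of Maynard-Zhang et al. (2026). The state $x_t\in\mathbb R^n$, action $u_t\in\mathbb R^d$ and observation $y_t\in\mathbb R$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t .$$
The variables $w_t\sim\mathcal N(0,\Sigma_w)$, $z_t\sim\mathcal N(0,\sigma_z^2)$ and $x_0\sim\mathcal N(\mu_x,\bar\Sigma)$ are independent, and $\bar\Sigma=A\bar\Sigma A^\top+\Sigma_w$. A policy chooses $u_t$ from the history $H_t=(u_0,y_0,\dots,u_{t-1},y_{t-1})$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $H_t$.

**Objectives.** The cost of $\pi$ and its advantage over $\pi'$ are
$$J_T(\pi)=\sum_{t=0}^T\mathbb E\big[x_t^\top Qx_t+u_t^\top Ru_t+2u_t^\top Sx_t\big],\qquad R_T(\pi,\pi')=J_T(\pi')-J_T(\pi).$$
Every instance satisfies $\rho(A)<1$, $R\succ0$, $Q-S^\top R^{-1}S\succ0$, $\Sigma_w\succ0$ and $\sigma_z>0$.

**Kalman filtering.** Under any policy, $x_t\mid H_t\sim\mathcal N(\hat x_t,\Sigma_t)$ (Sattar et al., 2025, Lemma 1). With $\Delta_t=\bar\Sigma-\Sigma_t$, the filter is
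$$\hat x_{t+1}=A\hat x_t+Bu_t+g_tZ_t,\quad \Delta_{t+1}=A\Delta_tA^\top+g_tg_t^\top,\quad g_t=\frac{A\Sigma_tC^\top u_t}{\sqrt{\sigma_z^2+u_t^\top C\Sigma_tC^\top u_t}}.\tag{2.1}$$
The normalized innovation $Z_t$ is standard Gaussian, independent of $H_t$, and a function of $H_{t+1}$. Also $\Sigma_w\preceq\Sigma_t\preceq\bar\Sigma$.

**Benchmark policies.** Starting from $P_{T+1}=0$, let
$$N_t=R+B^\top P_{t+1}B,\quad K_t=-N_t^{-1}(B^\top P_{t+1}A+S),\quad P_t=A^\top P_{t+1}A+Q-K_t^\top N_tK_t .$$
The policy $\pi^{CE}$ plays $K_t\hat x_t$. The best deterministic action sequence, $\pi^{OL}$, plays $K_t\mathbb E x_t$. As $T-t\to\infty$, the pair $(P_t,K_t)$ converges exponentially to a limit $(P,K)$, and $D=A+BK$ satisfies $\rho(D)<1$ (Hager and Horowitz, 1976).

## 3 Probing Budgets With Bilinear Observation

### 3.1 Regret Decomposition

Let $v_t=u_t-K_t\hat x_t$ be the deviation from CE, and let $\Gamma_t=K_t^\top N_tK_t+A^\top\Gamma_{t+1}A$ with $\Gamma_{T+1}=0$. Define the *probing cost* and the *benefit* of a policy by
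$$\mathcal P_T(\pi)=\sum_{t=0}^T\mathbb E[v_t^\top N_tv_t],\qquad \mathcal B_T(\pi)=\sum_{t=0}^T\mathbb E[g_t^\top\Gamma_{t+1}g_t].$$
The next statement is the matrix form of Proposition 1 of Maynard-Zhang et al. (2026). A short proof is in Appendix A.

**Proposition 1.** *If $\mathcal P_T(\pi)<\infty$, then $R_T(\pi,\pi^{OL})=\mathcal B_T(\pi)-\mathcal P_T(\pi)$.*

We study the largest benefit under a budget:
$$\mathcal B_T^\star(\varepsilon)=\sup\{\mathcal B_T(\pi):\mathcal P_T(\pi)\le\varepsilon T\}.$$
In particular, $\mathcal B^\star_T(0)=R_T(\pi^{CE},\pi^{OL})$.

### 3.2 Information Exponents $\lambda$ and $\kappa$

Set
$$L=A\bar\Sigma C^\top/\sigma_z,\qquad G=LK,\qquad M_t=D+Z_tG,\qquad \Phi_t=M_{t-1}\cdots M_0 .$$
The information strength of Maynard-Zhang et al. is $q=\|G\|^2$. Near the belief $(0,\bar\Sigma)$, CE gives $\hat x_{t+1}\approx M_t\hat x_t$. Define
$$\lambda=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|\Phi_t\|,\qquad \Lambda(s)=\lim_{t\to\infty}\tfrac1t\log\mathbb E\|\Phi_t\|^s .$$
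By subadditivity, both limits exist and equal the infima over $t$.

**Assumption 1.** *The matrix $A$ is invertible, $\mu_x\ne0$ and $G\neq0$. For some $k\ge1$, the products of $k$ factors from $\{D,G\}$ span $\mathbb R^{n\times n}$.*

In the scalar case this says only that $\mu_x\ne0$ and $q>0$.

**Lemma 1.** *Assumption 1 does not depend on $\sigma_z$. For each $n$ and $d$, it holds on an open set of instances of full Lebesgue measure.*

**Lemma 2.** *Suppose Assumption 1 holds. If $\lambda\ge0$, then $\Lambda(s)>0$ for all $s>0$. If $\lambda<0$, then $\Lambda$ has a unique zero $\kappa\in(0,\infty)$, is negative on $(0,\kappa)$, and is positive on $(\kappa,\infty)$.*

Both lemmas are proved in Appendix B. Whenever we state a condition on $\kappa$, it is understood that $\lambda<0$.

## 4 Results

### 4.1 The Optimal Tradeoff

Define, with limiting values at $\varepsilon=0$,
$$\Psi_T(\varepsilon)=\begin{cases}\varepsilon T&\kappa>2,\\ \varepsilon\log^2(1/\varepsilon)\,T&\kappa=2,\\ \varepsilon^{\kappa/2}\,T&0<\kappa<2,\\ \sqrt T+T/\log(1/\varepsilon)&\lambda=0,\\ T&\lambda>0.\end{cases}$$

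**Theorem 1 (Return on Probing).** *Under Assumption 1, there is $\varepsilon_0\in(0,1)$ such that for all $T\ge1$ and $0\le\varepsilon\le\varepsilon_0$,*
$$1+\mathcal B_T^\star(\varepsilon)\asymp1+\Psi_T(\varepsilon).$$
*In the last four regimes, the same holds with $\mathcal B_T^\star(\varepsilon)$ replaced by the largest net advantage $\sup\{R_T(\pi,\pi^{OL}):\mathcal P_T(\pi)\le\varepsilon T\}$.*

The first claim combines Propositions 2 and 3 below. The second follows from Proposition 1, because in those regimes $\varepsilon T/\Psi_T(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $T$.

### 4.2 Limits on Probing

**Proposition 2.** *Under Assumption 1, for all sufficiently small $\varepsilon\ge0$, every policy with $\mathcal P_T(\pi)\le\varepsilon T$ satisfies $\mathcal B_T(\pi)\lesssim1+\Psi_T(\varepsilon)$.*

The proof is in Appendix C. The proposition is a lower bound on how much a successful policy must probe. For $0<\kappa<2$, any advantage $\mathcal R$ above a fixed constant requires
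$$\mathcal P_T(\pi)\gtrsim T\,(\mathcal R/T)^{2/\kappa}.$$
Whenever $\lambda\le0$, a linear advantage requires a linear probing cost, however the probes are timed or sized.

### 4.3 Probing Policies

Fix a unit vector $\nu$ with $L\nu\ne0$, and let $a$ be a small constant multiple of $\sqrt\varepsilon$. For $0<\kappa<2$ and for $\lambda=0$, we use a version of the probing policy of Maynard-Zhang et al. in which the trigger scales with the probe:
$$v_t=a\nu\,\mathbf 1\{|\hat x_t|\le\delta a\}.\tag{4.1}$$

For $\kappa=2$ we use a resonant policy. Over blocks of length of order $\log(1/a)$, it feeds the observed innovations into a copy of the linearized system and probes in proportion to that copy:
$$\tilde x_{t+1}=M_t\tilde x_t,\qquad v_t=aF\tilde x_t.\tag{4.2}$$
The gain $F$ is chosen so that the effects of successive probes add coherently. This produces the squared logarithm.

**Proposition 3.** *Under Assumption 1, for all sufficiently small $\varepsilon\ge0$, some policy with $\mathcal P_T(\pi)\le\varepsilon T$ satisfies $1+\mathcal B_T(\pi)\gtrsim\Psi_T(\varepsilon)$.*

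The proof is in Appendix D.

### 4.4 Exact CE Advantage

Taking $\varepsilon=0$ in Theorem 1 shows that
$$R_T(\pi^{CE},\pi^{OL})=\begin{cases}O(1)&\lambda<0,\\ \Theta(\sqrt T)&\lambda=0,\\ \Theta(T)&\lambda>0.\end{cases}\tag{4.3}$$
In the scalar case we can compare this with the earlier thresholds $q_3=1-D^2$ and $q_4=2e^{\gamma_E}-D^2$.

**Theorem 2 (Scalar Thresholds).** *Let $n=d=1$, $\mu_x\ne0$ and $q>0$. The equation $\mathbb E\log|D+\sqrt q\,Z|=0$ has a unique solution $q_c$. It satisfies $q_3<q_c\le q_4$, with equality only if $D=0$. The five regimes correspond to the ranges of $q$ in Table 1. For $q<q_c$, the exponent $\kappa$ is the positive root of*
$$\mathbb E|D+\sqrt q\,Z|^\kappa=1,$$
*and it takes every value in $(0,2)$ as $q$ ranges over $(q_3,q_c)$.*

The proof is in Appendix E. Thus the separation regime of Maynard-Zhang et al., where optimal control has a linear advantage and CE has a bounded one, extends from $(q_2,q_3)$ to $(q_2,q_c)$. Its upper endpoint cannot be raised further.

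For an example, take $A=S=1/2$ and $B=Q=R=1$, so that $D=0$. At $q=\pi/2$ we have $\kappa=1$. CE then gains $O(1)$ over open-loop control, while the best policy with total probing cost one gains $\Theta(\sqrt T)$.

### 4.5 No Single Threshold in Higher Dimension

Maynard-Zhang et al. report threshold-like behavior in a three-dimensional experiment, and caution that their thresholds may not extend. The next result shows that even the qualitative picture can fail.

**Theorem 3 (Alternating Regimes).** *For every $j\ge1$, there are a dimension $n=d$, noise levels $\sigma_1>\dots>\sigma_{2j}$, and a nonempty open set of the remaining parameters on which*
$$R_T(\pi^{CE},\pi^{OL})=\begin{cases}\Theta(T)&\text{if }\sigma_z=\sigma_i\text{ with }i\text{ odd},\\ O(1)&\text{if }\sigma_z=\sigma_i\text{ with }i\text{ even}.\end{cases}$$

The proof is in Appendix E. The open-loop cost does not depend on $\sigma_z$, so a more accurate sensor can raise the cost of CE by $\Theta(T)$.

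## 5 Conclusion

Two exponents of a random matrix product determine the order of the return on probing, and with it the order of the advantage of CE. Our constants depend on the instance and are not uniform near the boundaries between regimes. We have not treated the measure-zero set of instances that violate Assumption 1, or the threshold at which an unconstrained policy first attains a linear advantage.

## References

- Y. Bar-Shalom and E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. *IEEE Trans. Automatic Control*, 19, 1974.
- P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80, 1988.
- D. Cao, B. Du, A. Lowitt, S. Choi, S. Dean, and Y. Sattar. Dual control of linear systems from bilinear observations with belief space model predictive control. arXiv:2604.24663, 2026.
- B. Derrida and H. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *J. Phys. A*, 16, 1983.
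- G. Genovese, G. Giacomin, and R. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. *Comm. Math. Phys.*, 351, 2017.
- G. Giacomin and R. Greenblatt. Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case. *ALEA*, 19, 2022.
- Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.*, 52, 2016.
- W. Hager and L. Horowitz. Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems. *SIAM J. Control Optim.*, 14, 1976.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.
- L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.
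- H. Nakao. Asymptotic power law of moments in a random multiplicative process with weak additive noise. *Phys. Rev. E*, 58, 1998.
- Y. Sattar, S. Choi, Y. Jedra, M. Fazel, and S. Dean. Sub-optimality of the separation principle for quadratic control from bilinear observations. arXiv:2504.11555, 2025.
- J. Wieslander and B. Wittenmark. An approach to adaptive control using real time identification. *Automatica*, 7, 1971.

## Appendix A. Bilinear Kalman Filtering Tools

### A.1 Proof of Proposition 1

A finite probing cost implies finite second moments. Completing squares with the Riccati recursion shows that $J_T(\pi)$ is a policy-independent constant plus
$$\sum_t\mathbb E\big[(u_t-K_tx_t)^\top N_t(u_t-K_tx_t)\big]=\mathcal P_T(\pi)+\sum_t\mathbb E\operatorname{tr}(K_t^\top N_tK_t\Sigma_t).$$
For $\pi^{OL}$, the left side equals $\sum_t\operatorname{tr}(K_t^\top N_tK_t\bar\Sigma)$. Subtract, and substitute $\Delta_t=\sum_{j<t}A^{t-1-j}g_jg_j^\top(A^{t-1-j})^\top$. ∎

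### A.2 Lemmas

Assumption 1 is in force from here through Appendix D, except in the proof of Lemma 1. Let $D_t=A+BK_t$ and $\zeta_t=\alpha^{T-t}$, where $\alpha<1$ is sufficiently close to one. Then $\|K_t-K\|\lesssim\zeta_t$. Sums over $t$ run from $0$ to $T$ unless indicated. Define
$$r_t=1\wedge\max\{|\hat x_t|,\|\Delta_t\|^{1/2}\},\qquad \mathcal S_p=\sum_t\mathbb E(1\wedge|\hat x_t|)^p,\qquad \mathcal X=\sum_{t=0}^{T+1}\mathbb E|\hat x_t|^2 .$$
All policies considered have $\mathcal P_T\le\varepsilon T$. Since $N_t\succeq R$, Jensen's inequality gives
$$\sum_t\mathbb E|v_t|^s\lesssim\varepsilon^{s/2}T\qquad(0<s\le2).\tag{A.1}$$

**Lemma 3.** *The following hold.*

*(a) $|g_t|\asymp1\wedge|Lu_t|$.*

*(b) $\hat x_{t+1}=M_t\hat x_t+\xi_t$, where $|\xi_t|\lesssim(1+|Z_t|)\big(|v_t|+(r_t^2+\zeta_t)|\hat x_t|\big)$.*

*(c) $|\hat x_t|\lesssim\alpha^t+\sum_{j<t}\alpha^{t-j}(|v_j|+|g_jZ_j|)$.*

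*(d) There is $\bar z>0$ with the following property. Call the steps $t,\dots,t+m-1$ quiet if $|Z_j|\le\bar z$ at each of them. If they are quiet, then, with constants independent of $m$,*
$$|\hat x_{t+m}|\lesssim\alpha^m|\hat x_t|+\sum_{j<m}|v_{t+j}|,\qquad r_{t+m}\lesssim\alpha^m(1+|\hat x_t|)+\sum_{j<m}|v_{t+j}|.$$

*(e) There is a constant $t_0$ such that $\Gamma_{t+1}\succeq cI$ for $t\le T-t_0$. Moreover,*
$$\mathcal B_T\lesssim\mathcal S_2+\varepsilon T,\qquad \mathcal X\lesssim1+\mathcal B_T+\varepsilon T .$$

Given $H_t$, the next $m$ steps are quiet with probability $\bar p^{\,m}$, where $\bar p=\mathbb P(|Z|\le\bar z)$.

*Proof.* Part (a) follows from (2.1), the invertibility of $A$, and $\Sigma_w\preceq\Sigma_t\preceq\bar\Sigma$.

For (b), write $g_t=L_tu_t$, where $L_t=A\Sigma_tC^\top(\sigma_z^2+u_t^\top C\Sigma_tC^\top u_t)^{-1/2}$. Then
$$\|L_t\|\lesssim1,\qquad\|L_t-L\|\lesssim1\wedge(\|\Delta_t\|+|u_t|^2)\lesssim r_t^2+(1\wedge|v_t|)^2 .\tag{A.2}$$
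We have $\xi_t=(B+Z_tL_t)(u_t-K\hat x_t)+Z_t(L_t-L)K\hat x_t$. The bound follows because $(1\wedge|v_t|)^2|\hat x_t|\le|v_t|+r_t^2|\hat x_t|$.

For (c), iterate $\hat x_{t+1}=D_t\hat x_t+Bv_t+g_tZ_t$ in a norm where $D$ contracts by a factor $\alpha_0\in(0,\alpha)$. In that norm $D_t$ has size at most $\alpha_0+O(\zeta_t)$, and $\sum_t\zeta_t\lesssim1$.

For (d), use also $|g_t|\lesssim|\hat x_t|+|v_t|$. At a quiet step the contraction factor is at most $\alpha_0+O(\bar z+\zeta_t)$, which proves the first bound for small $\bar z$. The second then follows from
$$\|\Delta_{t+m}\|^{1/2}\le\|A^m\|\,\|\bar\Sigma\|^{1/2}+\sum_{j<m}\|A^{m-1-j}\|\,|g_{t+j}|.$$

For (e), consider the $A$-invariant subspace $\bigcap_{j<n}\ker(KA^j)$. On it, $D=A$ and $G=0$, so by Assumption 1 it is invariant under every matrix. Since $G\ne0$, it is $\{0\}$. Hence $\sum_{j<n}(KA^j)^\top RKA^j\succ0$, and convergence of $K_t$ gives the lower bound on $\Gamma_{t+1}$. The matrices $\Gamma_t$ are also uniformly bounded. The two inequalities now follow from (a), (c) and (A.1). ∎

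## Appendix B. Linearized Dynamics

This section proves Lemmas 1 and 2 and constructs eigenfunctions of the operator $\mathcal Tf(x)=\mathbb Ef((D+ZG)x)$. Such functions are standard for products of invertible random matrices (Guivarc'h and Le Page, 2016). We construct them directly, with the regularity we need.

### B.1 Proof of Lemma 1

Changing $\sigma_z$ rescales $G$, and hence rescales each product by a nonzero factor. This proves the first claim.

The set of instances is open and connected. The pair $(D,G)$ is real analytic on it by the implicit function theorem, since the Riccati equation has the invertible derivative $X\mapsto X-D^\top XD$. Assumption 1 holds wherever the analytic function
$$\det A\cdot|\mu_x|^2\cdot\operatorname{tr}(G^\top G)\cdot\det\sum_\Theta\operatorname{vec}(\Theta)\operatorname{vec}(\Theta)^\top$$
is nonzero, where $\Theta$ ranges over the products of length $2n-1$. It therefore suffices to find one such instance.

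Take $B=0$, $\mu_x\neq 0$, and $A$ diagonal with distinct entries in $(0,1)$. Then $D=A$ and $K=-R^{-1}S$. Choose $S$ and $C$ so that $G=\mathbf 1\mathbf 1^\top$, and take $Q$ large. For $0\le i,j<n$, the product $D^iG^{2n-1-i-j}D^j$ is a nonzero multiple of $(D^i\mathbf 1)(D^j\mathbf 1)^\top$. These matrices span $\mathbb R^{n\times n}$ by the Vandermonde determinant. ∎

### B.2 Proof of Lemma 2

The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda(s)\ge s\lambda$. This settles the case $\lambda>0$.

Suppose $\lambda<0$. Then $\mathbb E\log\|\Phi_t\|<0$ for some $t$, so $\mathbb E\|\Phi_t\|^s<1$ and $\Lambda(s)<0$ for small $s>0$. Since $\|M_0\|$ is unbounded, (B.3) below with $t=1$ gives $\Lambda(s)>0$ for large $s$. Convexity gives the claim.

Suppose $\lambda=0$, and take $\ell$ from Lemma 5. The variable $Y=\ell(\Phi_mx)-\ell(x)$ has mean zero. Because $D$ is stable, for a large fixed $m$ we have $\mathbb P(Y\le-1)\ge c$ uniformly in $x\ne0$. Hence $\mathbb Ee^{sY}\ge1+c(e^{-s}-1+s)>1$. Iterating over blocks of $m$ steps gives $\Lambda(s)>0$. ∎

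### B.3 Lemmas

**Lemma 4.** *For all vectors $x,y$ and every matrix $\Theta$ with $n$ columns,*
$$\mathbb E|x+Zy|^{-1/2}\lesssim(|x|+|y|)^{-1/2},\qquad \mathbb E|\Theta\Phi_kx|^{-1/2}\lesssim(\|\Theta\|\,|x|)^{-1/2}.\tag{B.1}$$
*Moreover, $|Dx|+|Gx|\gtrsim|x|$, and hence $\mathbb E|M_0x|^{-1/2}\lesssim|x|^{-1/2}$.*

*Proof.* The first bound follows from $|x+Zy|\ge\big||x|-|Z||y|\big|$ and the elementary estimate $\mathbb E\big|b-|Z|\big|^{-1/2}\lesssim(1+b)^{-1/2}$ for $b\ge0$.

The vector $\Theta\Phi_kx$ is affine in each of $Z_0,\dots,Z_{k-1}$. Its coefficients are $\Theta\Theta'x$, where $\Theta'$ ranges over the products of length $k$. By Assumption 1, one coefficient has norm at least $c\|\Theta\||x|$. Apply the first bound to one variable at a time, each time keeping the part that contains this coefficient. This gives the second bound.

Finally, Assumption 1 implies $\ker D\cap\ker G=\{0\}$. ∎

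We use these bounds through Jensen's inequality, in the form
$$(\mathbb E|Y|^s)^{1/s}\ge e^{\mathbb E\log|Y|}\ge(\mathbb E|Y|^{-1/2})^{-2}\qquad(s>0).\tag{B.2}$$

**Lemma 5.** *(a) For each $s>0$ there is a function $\phi_s(x)\asymp|x|^s$ with $\mathcal T\phi_s=e^{\Lambda(s)}\phi_s$ and*
$$|\phi_s(x+y)-\phi_s(x)|\lesssim|y|^s+\mathbf 1\{s>1\}|x|^{s-1}|y|.$$
*The function $\phi_2$ is a quadratic form.*

*(b) There is a function $\ell(x)=\log|x|+O(1)$ on $\mathbb R^n\setminus\{0\}$ with $\mathcal T\ell=\ell+\lambda$ and*
$$\ell(y)\le\ell(x)+O\big((|y-x|/|x|)^{1/4}\big).$$

*Proof.* Write $\Phi_{t+k}=\Theta\Phi_k$, where $\Theta$ is independent of $\Phi_k$ and distributed as $\Phi_t$. By (B.1) and (B.2),
$$\mathbb E|\Phi_{t+k}x|^s\ge c^s\,\mathbb E\|\Phi_t\|^s\,|x|^s,$$
with $c$ independent of $s$ and $t$. Iterating over independent blocks of length $t+k$, and using subadditivity for the lower bound, we get
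$$e^{t\Lambda(s)}\le\mathbb E\|\Phi_t\|^s\le c^{-s}e^{(t+k)\Lambda(s)}.\tag{B.3}$$
The same argument with logarithms shows that $\lambda$ is finite and $\mathbb E\log\|\Phi_t\|=t\lambda+O(1)$.

For $t\ge k$, define
$$\phi_{s,t}(x)=e^{-t\Lambda(s)}\mathbb E|\Phi_tx|^s,\qquad\ell_t(x)=\mathbb E\log|\Phi_tx|-t\lambda .$$
The preceding bounds give $\phi_{s,t}\asymp|x|^s$ and $\ell_t=\log|x|+O(1)$, uniformly in $t$. The continuity bound in (a) holds for $|\cdot|^s$, so by (B.3) it holds uniformly for $\phi_{s,t}$. Next, $\log(1+b)\le4b^{1/4}$ gives
$$\ell_t(y)-\ell_t(x)\le4\,\mathbb E\left(\frac{|\Phi_t(y-x)|}{|\Phi_tx|}\right)^{1/4}\lesssim\left(\frac{|y-x|}{|x|}\right)^{1/4}.$$
For the last step, write $\Phi_t=\Theta\Phi_k$, condition on $\Theta$, and use Cauchy–Schwarz with (B.1).

Finally, $\mathcal T\phi_{s,t}=e^{\Lambda(s)}\phi_{s,t+1}$ and $\mathcal T\ell_t=\ell_{t+1}+\lambda$. By Arzelà–Ascoli, the Cesàro averages of each sequence have a subsequence converging uniformly on the unit sphere. Extended by scaling, the limits have all the stated properties. ∎

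Lemmas 3(b) and 5(a) give the drift estimate
$$\big|\mathbb E_t\phi_s(\hat x_{t+1})-e^{\Lambda(s)}\phi_s(\hat x_t)\big|\lesssim(r_t^2+\zeta_t)^{s\wedge1}|\hat x_t|^s+|v_t|^s+\mathbf 1\{s>1\}|\hat x_t|^{s-1}|v_t|.\tag{B.4}$$

## Appendix C. Limits on Probing

In each regime we choose a potential whose drift under the linearized dynamics is nonpositive or small. Lemma 6 supplies a bounded correction $\chi_t$ that absorbs the linearization error while $|\hat x_t|\le\bar r$. Lemma 7 converts this local drift inequality into a global bound on $\mathcal S_p$.

### C.1 Proof of Proposition 2

By Lemma 3(e), it suffices to show $\mathcal S_2\lesssim1+\Psi_T(\varepsilon)$. This is trivial if $\lambda>0$ or if $T$ is bounded. Note that $\mathcal S_2\le\mathcal S_p$ for $p\le2$.

**Step 1: exponents below $\kappa$.** Let $0<s\le2$ with $\Lambda(s)<0$. Take $\chi_t$ from Lemma 6 with $p=s$ and $\tau=1$, so that $c_1>0$. Set $U_t=\chi_t$ and $\eta=\inf_{|x|\ge\bar r}c_1(\phi_s(x)\wedge1)$. Then $U_t<\eta$ implies $|\hat x_t|<\bar r$, and $U_t$ is small when $r_t$ is small. Lemma 7 and (A.1) give
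$$\mathcal S_s\lesssim1+\varepsilon^{s/2}T.\tag{C.1}$$
Taking $s=2$ settles the case $\kappa>2$.

**Step 2: $0<\kappa<2$.** Let $p=2\wedge3\kappa$, so that $\kappa<p\le\kappa+2(\kappa\wedge1)$. When $|\hat x_t|\le1$, (B.4) gives
$$\mathbb E_t\phi_\kappa(\hat x_{t+1})\le\phi_\kappa(\hat x_t)+c_4r_t^p+e_t,$$
where $c_4$ is a constant and
$$e_t\asymp\zeta_t^{\kappa\wedge1}+|v_t|^\kappa+\mathbf 1\{\kappa>1\}(1\wedge|\hat x_t|)^{\kappa-1}|v_t|.$$
Set $U_t=\phi_\kappa(\hat x_t)+(c_4+1)\chi_t$, using Lemma 6 with this $p$. The error term in that lemma is $O(e_t)$.

Since $\phi_p\wedge\tau\lesssim\tau^{1-\kappa/p}\phi_\kappa$, a small $\tau$ ensures $U_t\ge\phi_\kappa(\hat x_t)/2$. Lemma 7 then applies with $\eta=\inf_{|x|\ge\bar r}\phi_\kappa(x)/2$. Together with Cauchy–Schwarz, it gives
$$\mathcal S_p\lesssim1+\varepsilon^{\kappa/2}T+\mathbf 1\{\kappa>1\}\,(\mathcal S_{2\kappa-2}\cdot\varepsilon T)^{1/2}.$$
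If $\kappa>1$, then $0<2\kappa-2<\kappa$. By (C.1), the last term is $O(\sqrt{\varepsilon T}+\varepsilon^{\kappa/2}T)=O(1+\varepsilon^{\kappa/2}T)$.

**Step 3: $\kappa=2$.** Let $\psi_0(x)=\phi_2(x)\log(1+1/|x|)$. The weight $\phi_2(\Phi_mx)/\phi_2(x)$ has mean one. Jensen's inequality under this weight and (B.3) give
$$\mathcal T^m\psi_0(x)\le\phi_2(x)\log\big(1+O(e^{m\Lambda(1)})/|x|\big).$$
Since $\Lambda(1)<0$, we can fix $m$ so that the $O(\cdot)$ factor is at most $1/2$. Then $\psi=\sum_{j<m}\mathcal T^j\psi_0$ satisfies
$$\mathcal T\psi-\psi=\mathcal T^m\psi_0-\psi_0\le-\log(4/3)\,\phi_2\qquad\text{on }\{|x|\le1\}.$$

Let $\omega(b)=b\log(e+1/b)$, which is increasing and concave with $\omega(0)=0$. We have $|\nabla\psi_0(x)|\lesssim\omega(|x|)$, and hence $|\nabla\psi(x)|\lesssim\omega(|x|)$. For $|\hat x_t|,|v_t|\le1$, Lemma 3(b) therefore gives
$$\mathbb E_t\psi(\hat x_{t+1})-\mathcal T\psi(\hat x_t)\lesssim r_t^3+\zeta_t+|v_t|\big(\omega(|\hat x_t|)+\omega(|v_t|)\big).$$
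By considering which of $|x|$ and $|v|$ is larger, we see that $|v|\,\omega(|x|)\le|x|\,\omega(|v|)+\omega(|v|)^2$. Young's inequality now yields, for a constant $c_4$,
$$\mathbb E_t\psi(\hat x_{t+1})\le\psi(\hat x_t)-c|\hat x_t|^2+c_4r_t^3+O\big(\zeta_t+\omega(|v_t|)^2\big).$$

Set $U_t=\psi(\hat x_t)+c_4\chi_t$, using Lemma 6 with $p=3$. Since $\phi_3(x)\wedge\tau\lesssim\tau^{1/3}(1\wedge|x|)^2\lesssim\tau^{1/3}\psi_0(x)$, a small $\tau$ ensures $U_t\ge\psi_0(\hat x_t)/2$. Apply Lemma 7 with exponent $2$ and $\eta=\inf_{|x|\ge\bar r}\psi_0(x)/2$:
$$\mathcal S_2\lesssim1+\varepsilon T+\sum_t\mathbb E\,\omega(|v_t|)^2\lesssim1+\varepsilon\log^2(1/\varepsilon)\,T.$$
The last step uses $\omega(b)^2\le(\varepsilon+b^2)\log^2(e+\varepsilon^{-1/2})$ for $\varepsilon>0$, and $v_t=0$ for $\varepsilon=0$.

**Step 4: $\lambda=0$.** Let $h=\sqrt T\wedge\frac14\log(1/\varepsilon)$, which we may assume exceeds a large constant. Define
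$$f(b)=\begin{cases}0&b\le-h,\\ (b+h)^2/(2h)&-h\le b\le0,\\ b+h/2&b\ge0.\end{cases}$$
Let $\psi=f\circ\ell$, with $\psi(0)=0$. The increment $\ell(M_0x)-\ell(x)$ has mean zero, and its variance is bounded by Lemma 4. Since $f'$ is $(1/h)$-Lipschitz, $\mathcal T\psi\le\psi+O(1/h)$.

We also have
$$\psi(y)\le\psi(x)+O\Big(\big(|y-x|/\max\{|x|,e^{-h}\}\big)^{1/4}\Big).\tag{C.2}$$
To see this, choose $c$ with $\ell(\cdot)\le\log(|\cdot|/(2c))$. If $|x|\ge ce^{-h}$, use Lemma 5(b) and $0\le f'\le1$. Otherwise $\psi(y)=0$ unless $|y|>2ce^{-h}$. In that case $|y|\le2|y-x|$, so $\psi(y)\le(\ell(y)+h)_+\le\log(e^h|y-x|/c)$.

Apply (C.2) with $x=M_t\hat x_t$ and $y=\hat x_{t+1}$. Lemmas 3(b) and 4 give, for a constant $c_4$,
$$\mathbb E_t\psi(\hat x_{t+1})\le\psi(\hat x_t)+c_4r_t^{1/2}+O\big(1/h+\zeta_t^{1/4}+e^{h/4}|v_t|^{1/4}\big).$$
Take $\chi_t$ from Lemma 6 with $p=1/2$ and $\tau=1$, and let $c_5$ bound $(c_4+1)|\chi_t|$. Set
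$$U_t=\psi(\hat x_t)+(c_4+1)\chi_t+c_5,\qquad \bar\ell=\inf_{|x|\ge\bar r}\ell(x),\qquad\eta=f(\bar\ell)\lesssim h .$$
Then $\psi(\hat x_t)\le U_t\le\psi(\hat x_t)+2c_5$, so $U_t<\eta$ implies $|\hat x_t|<\bar r$.

If $r_t$ is below a small constant, then $\ell(\hat x_t)\le\bar\ell-4c_5-2$ or $\hat x_t=0$. For large $h$ we have $f'\ge1/2$ to the right of this value, and so $U_t\le\eta-1$. Thus Lemma 7 applies with $\gamma$ independent of $h$. Using $h^2\le T$ and $\varepsilon\le e^{-4h}$, we obtain
$$\mathcal S_{1/2}\lesssim h(1+\varepsilon T)+T/h+e^{h/4}\varepsilon^{1/8}T\lesssim T/h\asymp\Psi_T(\varepsilon).\qquad∎$$

### C.2 Lemmas

Choose a norm on symmetric matrices with $\|A\Delta A^\top\|_A\le\alpha\|\Delta\|_A$.

**Lemma 6.** *Let $0<p\le3$ with $\Lambda(p)\ne0$. There are constants $c_1$, with the sign of $-\Lambda(p)$, and $c_2>0$ such that the following holds. For each fixed $\tau\in(0,1]$ there is $\bar r\in(0,1]$ for which the bounded process*
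$$\chi_t=c_1\big(\phi_p(\hat x_t)\wedge\tau\big)+c_2\|\Delta_t\|_A^{p/2}$$
*satisfies*
$$\mathbb E_t\chi_{t+1}\le\chi_t-r_t^p+O\big((1\wedge|v_t|)^p+\zeta_t^{p\wedge1}\big)\qquad\text{on }\{|\hat x_t|\le\bar r\}.$$
*Consequently,*
$$\sum_t\mathbb Er_t^p\lesssim1+\mathcal X+\sum_t\mathbb E|v_t|^p.\tag{C.3}$$

*Proof.* If $|v_t|>1$, the drift bound follows from boundedness, so assume $|v_t|\le1$. By (2.1), we can choose $c_2$ so that the increment of $c_2\|\Delta_t\|_A^{p/2}$ is at most
$$-2\|\Delta_t\|^{p/2}+c_3(|\hat x_t|^p+|v_t|^p)$$
for some constant $c_3$. Then choose $c_1$ so that $c_1(e^{\Lambda(p)}-1)\phi_p(x)\le-(c_3+3)|x|^p$.

Take $\bar r$ small enough that $\phi_p(\hat x_t)\le\tau$. Truncation at time $t+1$ changes the expectation of $\phi_p$ by at most
$$\tau^{-1}\mathbb E_t\phi_p(\hat x_{t+1})^2\lesssim\tau^{-1}(\bar r^{\,p}r_t^p+|v_t|^p).$$
In (B.4), we have $r_t^{2(p\wedge1)}|\hat x_t|^p\le\bar r^{\,p\wedge1}r_t^p$. By Young's inequality, the cross term contributes at most $|\hat x_t|^p+O(|v_t|^p)$. The drift of $\chi_t$ is therefore at most
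$$-2r_t^p+O\big(\bar r^{\,p\wedge1}+\bar r^{\,p}/\tau\big)\,r_t^p+O\big(|v_t|^p/\tau+\zeta_t^{p\wedge1}\big).$$
A small $\bar r$ gives the drift bound.

On $\{|\hat x_t|>\bar r\}$, boundedness gives $\mathbb E_t\chi_{t+1}-\chi_t+r_t^p\lesssim|\hat x_t|^2$. Summing over $t$ proves (C.3). ∎

**Lemma 7.** *Fix $p\in(0,3]$ and $\gamma\in(0,1)$. Let $\eta>0$, and let $U_t,e_t\ge0$ be adapted processes such that*

*(i) $U_t\le\eta-\gamma$ whenever $r_t\le\gamma$;*

*(ii) $\mathbb E_tU_{t+1}\le U_t-\gamma(1\wedge|\hat x_t|)^p+e_t$ on $\{U_t<\eta,\ |v_t|\le1\}$.*

*Then $\mathcal S_p\lesssim\Xi:=(1+\eta)(1+\varepsilon T)+\sum_t\mathbb Ee_t$, with a constant depending only on $p$, $\gamma$ and the instance.*

*Proof.* Let $W_t=U_t\wedge\eta$ and
$$a_t=W_t-\mathbb E_tW_{t+1}+e_t+(1+\eta)|v_t|^2 .$$
If $U_t\ge\eta$, then $a_t\ge0$. If $|v_t|>1$, then $a_t\ge1$. In the remaining case (ii) applies. Together with telescoping, this gives
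$$a_t\ge\gamma(1\wedge|\hat x_t|)^p\,\mathbf 1\{U_t<\eta\},\qquad\sum_t\mathbb Ea_t\lesssim\Xi .$$

Fix $b\ge1$ and let $\mathcal G_t=\{U_t\ge\eta,\ |\hat x_t|\le b\}$. By Lemma 3(d), there are $m$ and $c$, depending on $b$ and $\gamma$, with the following property. On $\mathcal G_t$, if the next $m$ steps are quiet and $\sum_{j<m}|v_{t+j}|^2\le c$, then $r_{t+m}\le\gamma$. Since $W_t=\eta\ge W_{t+m}$ on $\mathcal G_t$, condition (i) gives, for $t\le T-m$,
$$\sum_{j<m}\mathbb Ea_{t+j}\ge\mathbb E\big[\mathbf 1_{\mathcal G_t}(W_t-W_{t+m})\big]\ge\gamma\Big(\bar p^{\,m}\,\mathbb P(\mathcal G_t)-c^{-1}\sum_{j<m}\mathbb E|v_{t+j}|^2\Big).$$
Hence $\sum_t\mathbb P(\mathcal G_t)=O_b(\Xi)$.

It remains to count the times with $|\hat x_t|>b$. In Lemma 3(c), apply Markov's inequality with second moments to the initial and $v$ terms, and with third moments to the $gZ$ terms. Lemma 3(a) gives $\sum_t\mathbb E|g_t|^3\lesssim\mathcal S_p+\varepsilon T$, so
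$$\sum_t\mathbb P(|\hat x_t|>b)\lesssim1+\varepsilon T+b^{-3}\mathcal S_p,$$
with a constant independent of $b$.

Adding the three contributions gives $\mathcal S_p\le O_b(\Xi)+O(b^{-3})\,\mathcal S_p$. Since $\mathcal S_p$ is finite, a large $b$ completes the proof. ∎

## Appendix D. Probing Policies

The eigenfunctions now give lower bounds. Their drift is nonnegative up to a linearization error, and (C.3) controls that error by $\mathcal X$. Growth injected by probes therefore forces $\mathcal X$ to be large.

### D.1 Proof of Proposition 3

Each policy below has $\mathbb E|v_t|^2\lesssim a^2$, so it meets the budget when $a$ is a small constant multiple of $\sqrt\varepsilon$. We may assume that $T$ is large and $\Psi_T(\varepsilon)\ge1$. In the last four regimes $\varepsilon T$ is negligible compared with $\Psi_T(\varepsilon)$. By Lemma 3(e), it then suffices to prove $1+\mathcal X\gtrsim\Psi_T(\varepsilon)$.

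**Case $\kappa>2$.** Play $v_t=\pm a\nu$, with the sign chosen so that $|Lu_t|\ge a|L\nu|$. Lemma 3(a) and (e) give $\mathcal B_T\gtrsim a^2(T-t_0)$.

**Case $\kappa=2$.** Write $\phi_2(x)=x^\top Vx$, so that $V=D^\top VD+G^\top VG\succ0$. Define
$$F=B^\top VD+L^\top VG .$$
Then $K^\top F=V-A^\top VD$. If $F$ were zero, we would have $V=(A^\top)^jVD^j\to0$, a contradiction. Thus $F\neq0$.

Use policy (4.2) on consecutive blocks of length $m=\lfloor c\log(1/a)\rfloor$. At the start of each block, reset $\tilde x_t$ to plus or minus a fixed unit vector, with the sign chosen so that $\hat x_t^\top V\tilde x_t\ge0$. We use three facts:

- $\mathbb E|\tilde x_t|^2\asymp1$, because $\mathcal T\phi_2=\phi_2$.
- $\mathbb E|\tilde x_t|^4\le a^{-1/2}$ if $c$ is small enough.
- $\mathbb E|F\tilde x_t|^2\gtrsim1$ once $t$ is at least $k$ steps into a block, by (B.1) and (B.2).

Within a block, (2.1) gives
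$$\mathbb E_t[\hat x_{t+1}^\top V\tilde x_{t+1}]=(D_t\hat x_t+Bv_t)^\top VD\tilde x_t+g_t^\top VG\tilde x_t=\hat x_t^\top V\tilde x_t+a|F\tilde x_t|^2+e_t,$$
where $|e_t|\lesssim|\tilde x_t|\,(\zeta_t|\hat x_t|+|g_t-Lu_t|)$.

Let $s_t=|\hat x_t|+|v_t|+\|\Delta_t\|^{1/2}$. By (A.2), $|g_t-Lu_t|\lesssim s_t^{3/2}$. By (2.1), $\sum_t\mathbb Es_t^2\lesssim\mathcal X+a^2T$. We may assume $\mathcal X\le a^2m^2T$, since otherwise we are done. Hölder's inequality then gives
$$\sum_t\mathbb E|e_t|\lesssim am\sqrt T+(Ta^{-1/2})^{1/4}(a^2m^2T)^{3/4}=o(aT)\qquad\text{as }a\to0 .$$
This is uniform in $T$, because $\Psi_T(\varepsilon)\ge1$ implies $T\gtrsim(am)^{-2}$.

Now sum the recursion within each complete block, and then over all times in complete blocks. Cauchy–Schwarz gives
$$\sqrt{T\mathcal X}\gtrsim\sum\mathbb E[\hat x_t^\top V\tilde x_t]\ge c\,amT-m\cdot o(aT).$$
Hence $\mathcal X\gtrsim a^2m^2T\asymp\Psi_T(\varepsilon)$.

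**Case $0<\kappa<2$.** Use policy (4.1), and let $I_t$ indicate a probe at time $t$. For small $\delta$, Lemma 3(a) gives $|g_t|\gtrsim a$ at a probe. By (B.1),
$$\mathbb E_t|\hat x_{t+1}|^{-1/2}\lesssim a^{-1/2}\qquad\text{on }\{I_t=1\},\tag{D.1}$$
with a constant independent of $\delta$. By (B.2), we can fix $\delta$ so small that each probe increases $\phi_\kappa$ by at least $ca^\kappa$ in conditional mean.

Use (B.4) at all other times. With $p=2\wedge3\kappa$, we get
$$\mathbb E_t\phi_\kappa(\hat x_{t+1})\ge\phi_\kappa(\hat x_t)+ca^\kappa I_t-O\big(r_t^p+|\hat x_t|^2+\zeta_t^{\kappa\wedge1}\big).$$
Summing and applying (C.3) gives
$$a^\kappa\sum_t\mathbb EI_t\lesssim1+\mathcal X+a^pT.\tag{D.2}$$

It remains to show that probes are frequent. Since $a^\kappa T\gtrsim1$, (C.1) gives $\mathcal S_{\kappa/2}\lesssim a^{\kappa/2}T$. By Markov's inequality, there is a constant $b$ such that $\sum_t\mathbb P(|\hat x_t|>ba)\le T/2$ for all small $a$.

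By Lemma 3(d), there is a constant $m$ such that, if $|\hat x_t|\le ba$ and the next $m$ steps are quiet, a probe occurs in $[t,t+m]$. Therefore $(m+1)\sum_t\mathbb EI_t\ge\bar p^{\,m}(T/2-m)$. Since $p>\kappa$, (D.2) yields $1+\mathcal X\gtrsim a^\kappa T$.

**Case $\lambda>0$.** Use CE. Let $Y_t=\ell(\hat x_t)$, and take $T'$ and $e_t$ from Lemma 8. For CE (where we set $a=0$) and for policy (4.1), inequality (C.3) with $p=1/2$ gives
$$\mathcal E:=1+\sum_{t\le T'}\mathbb Ee_t\lesssim1+\mathcal X+a^{1/2}T.\tag{D.3}$$
Also $\mathbb E(Y_t)_+\lesssim\mathcal E$ for $t\le T'$. Summing the drift bound of Lemma 8 gives $\lambda T'\lesssim\mathcal E\lesssim1+\mathcal X$.

**Case $\lambda=0$.** Keep this notation, and use either CE (with $I_t=0$) or policy (4.1). By (D.1), (B.2) and Lemma 8, the variables $Y_t$ are integrable, and a small $\delta$ ensures
$$\mathbb E_tY_{t+1}\ge Y_t+I_t-e_t\qquad(t\le T').\tag{D.4}$$
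By Lemma 3(d), fix $m$ so that $m$ quiet steps without a probe force $Y_{t+m}\le Y_t-1$. Then
$$\mathbb E_t\sum_{j<m}I_{t+j}+\mathbb P_t(Y_{t+m}\le Y_t-1)\ge\bar p^{\,m}.\tag{D.5}$$

Let $h=1+\max_{t\le T'}\mathbb E(Y_t)_-$. Define $f(b)=h(e^{b/h}-1)$ for $b\le0$ and $f(b)=b$ for $b\ge0$. This function is convex, with $f'(b)=e^{-b_-/h}$. For $b\le0$ and $b'\le b-1$,
$$f(b')-f(b)-f'(b)(b'-b)\ge f'(b)/(2eh).$$
Combining this with convexity, (D.4) and (D.5), we get on $\{Y_t\le0\}$
$$\mathbb E_tf(Y_{t+m})-f(Y_t)\ge\frac ch\,f'(Y_t)-2\,\mathbb E_t\sum_{j<m}e_{t+j}.$$
On $\{Y_t>0\}$ the same bound follows from convexity and (D.4), because $e_t\gtrsim1$ there.

Jensen's inequality and the choice of $h$ give $\mathbb Ef'(Y_t)\ge1/e$. Sum over the multiples $t$ of $m$ with $t+m\le T'$, and use $b\le f(b)\le b_+$. The result is
$$T/h\lesssim\mathcal E .$$

For CE, (D.4) gives $\mathbb E(Y_t)_-=\mathbb E(Y_t)_+-\mathbb EY_t\lesssim\mathcal E$. Hence $h\lesssim\mathcal E$, and $1+\mathcal X\gtrsim\mathcal E\gtrsim\sqrt T$.

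For policy (4.1), Lemma 8 and (D.1) give $\mathbb E|\hat x_t|^{-1/2}\lesssim a^{-1/2}$ for all $t\le T'$. Hence $h\lesssim\log(1/a)$, and (D.3) yields $1+\mathcal X\gtrsim T/\log(1/a)$ for small $a$.

The better of the two policies attains $\Psi_T(\varepsilon)$. ∎

### D.2 Lemmas

**Lemma 8.** *There are $T'=T-O(1)$ and $e_t\asymp r_t^{1/2}+|\hat x_t|^2+\zeta_t^{1/4}$ such that, whenever $t\le T'$, $v_t=0$ and $\hat x_t\ne0$,*
$$\mathbb E_t|\hat x_{t+1}|^{-1/2}\lesssim(1\wedge|\hat x_t|)^{-1/2},\qquad\mathbb E_t\ell(\hat x_{t+1})\ge\ell(\hat x_t)+\lambda-e_t .$$

*Proof.* When $T-t$ exceeds a constant, Lemma 4 and convergence of $K_t$ give $|D_tx|+|LK_tx|\gtrsim|x|$. By Lemma 3(a), $|D_t\hat x_t|+|g_t|\gtrsim1\wedge|\hat x_t|$. The first claim now follows from (B.1).

For the second, Lemma 5(b) gives
$$\ell(\hat x_{t+1})\ge\ell(M_t\hat x_t)-O\big((|\xi_t|/|\hat x_{t+1}|)^{1/4}\big).$$
The first term has conditional mean $\ell(\hat x_t)+\lambda$. By Cauchy–Schwarz, Lemma 3(b) and the first claim, the error has conditional mean $O\big((r_t^2+\zeta_t)^{1/4}\max\{1,|\hat x_t|\}^{1/4}\big)$. This is at most $e_t$ for a suitable constant. ∎

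## Appendix E. Thresholds

### E.1 Proof of Theorem 2

In the scalar case, $\lambda=\mathbb E\log|D+\sqrt qZ|$ and $\Lambda(s)=\log\mathbb E|D+\sqrt qZ|^s$. Let $\varphi(b)=\mathbb E\log|b+Z|$, and let $\mathsf n$ be the standard Gaussian density. Integration by parts gives
$$\varphi''(b)+b\varphi'(b)=-\int\log|y|\,\frac{d}{dy}\big(y\,\mathsf n(y-b)\big)\,dy=1,\qquad\varphi'(0)=0 .$$
Hence $\varphi'>0$ on $(0,\infty)$, and $(e^{b^2/2}\varphi'')'=-e^{b^2/2}\varphi'<0$ there.

With $b=|D|/\sqrt q$, we have $\lambda=\log\sqrt q+\varphi(b)$. Its derivative in $\log\sqrt q$ is $1-b\varphi'(b)=\varphi''(b)$. As $q$ increases, this derivative changes sign at most once, from negative to positive. Also $\lambda\to\log|D|<0$ as $q\to0$, and $\lambda\to\infty$ as $q\to\infty$. Thus $\lambda$ has a unique zero $q_c$ and has the sign of $q-q_c$.

Next, $\Lambda(2)=\log(D^2+q)$ has the sign of $q-q_3$. By Lemma 2, this gives $q_3<q_c$ and the correspondence in Table 1. For $s\in(0,2)$, the value $\Lambda(s)$ is negative at $q_3$ and positive at $q_c$. By continuity, $\kappa=s$ at some intermediate $q$.

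Finally, the function $j(b)=b/(1+b^2)$ satisfies $j(0)=0$ and
$$j'(b)+bj(b)=\frac{1+b^4}{(1+b^2)^2}<1\qquad(b>0).$$
Comparison gives $\varphi'>j$ on $(0,\infty)$. Integrating recovers an inequality of Maynard-Zhang et al., $\varphi(b)\ge\varphi(0)+\frac12\log(1+b^2)$, and shows that it is strict for $b>0$. Since $2\varphi(0)=-\gamma_E-\log2$, we get $\lambda\ge0$ at $q=q_4$, with equality only if $D=0$. ∎

### E.2 Proof of Theorem 3

Let $\beta(b)=\mathbb E\log|1+bZ|$. As $b\to\infty$, $\beta(b)=\log b+O(1)$. As $b\to0$, $\beta(b)=-b^2/2+o(b^2)$. The latter follows from Taylor expansion on $\{|bZ|\le1/2\}$, since the complement contributes an exponentially small amount. Fix $b_0>0$ with $\beta(b_0)<0$.

**A cyclic family.** Given positive numbers $b_1,\dots,b_n$, let $A$ be $e^{-1/n}$ times the cyclic shift matrix. Set
$$B=0,\quad R=\Sigma_w=I,\quad S=-I,\quad Q=2I,\quad C^\top=\bar\Sigma^{-1}\operatorname{diag}(b_i).$$
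Then $K=I$ and $D=A$. With $\theta=1/\sigma_z$, we have $M_t=A\operatorname{diag}(1+\theta b_iZ_t)$.

The product $\Phi_n$ is diagonal. Each diagonal entry is $e^{-1}$ times a product of factors $1+\theta b_iZ_t$ in which every $b_i$ appears once. The law of large numbers in $L^1$, applied to each entry, gives
$$n\lambda=\mathcal L(\theta):=-1+\sum_{i=1}^n\beta(\theta b_i)=\mathbb E\log|\det M_0| .\tag{E.1}$$

**Alternating signs.** We build the list $(b_i)$ inductively, starting from the single number $1$. Suppose $i\ge0$ and $\mathcal L$ is alternately positive and negative at $\theta_1<\dots<\theta_{2i}$. Since $\mathcal L(\theta)\to\infty$, choose a larger $\theta_{2i+1}$ with $\mathcal L(\theta_{2i+1})>0$.

For large $\theta$ we have $\mathcal L(\theta)=O(\log\theta)$. Appending $O(\log\theta)$ copies of $b_0/\theta$ to the list therefore makes $\mathcal L(\theta)$ negative. It changes the values at $\theta_1,\dots,\theta_{2i+1}$ by only $O(\theta^{-2}\log\theta)$. Taking $\theta_{2i+2}=\theta$ large enough preserves the earlier signs. After $j$ rounds, set $\sigma_i=1/\theta_i$.

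**Perturbation.** The exponent $\lambda=\inf_tt^{-1}\mathbb E\log\|\Phi_t\|$ is upper semicontinuous in $(D,G)$ by Fatou's lemma. Hence the negative signs persist for nearby instances.

For every instance, $n\lambda\ge\mathbb E\log|\det(D+ZG)|$. The right side is continuous where $G$ is invertible, as one sees by factoring the determinant and using continuity of $z\mapsto\mathbb E\log|Z-z|$ on $\mathbb C$. By (E.1), the positive signs also persist.

By Lemma 1, this neighborhood contains a nonempty open set on which Assumption 1 holds. The theorem follows from (4.3). ∎
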